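# Blind Network Revenue Management Under Limited Switches When Selling Continues After a Stock-Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret theory of blind network revenue management with a finite price menu rests on the convention that all selling stops when the first resource runs out. We ask what happens under the other standard convention, where a stock-out closes only the products that use the exhausted resource. Learning turns out to be harder. On every network where one product can sell out while another stays available, and for almost every menu of $K\ge3$ price vectors, the optimal regret is $\Theta(T^{2/3})$ rather than $\widetilde\Theta(\sqrt T)$, even with unlimited price changes. With $d$ resources, $K+d$ price changes attain this rate, and one fewer can force linear regret. The known staircase of regret exponents therefore collapses to a single step. We also identify a parameter of the network, its cascade number, that governs the regret up to polynomial factors. It is at most two when products use at most two resources, and can be exponential in $d$ when they use three.

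## 1. Introduction

In the blind network revenue management (BNRM) problem, a firm sells $n$ products made from $d$ resources over $T$ periods. In each period it posts one of $K$ price vectors, without knowing the demand that they generate. Besbes and Zeevi (2012) introduced the problem and gave an explore-then-exploit policy with regret $\widetilde O(T^{2/3})$. Adaptive policies later achieved $\widetilde O(\sqrt T)$ (Agrawal and Devanur 2014, Badanidiyuru et al. 2018, Ferreira et al. 2018). Simchi-Levi, Xu and Zhao (2019) determined how the rate depends on the number $s$ of permitted price changes. The optimal regret is

$$\widetilde\Theta\Big(T^{1/(2-2^{-\nu})}\Big),\qquad \nu=\max\Big\{0,\Big\lfloor \tfrac{s-d-1}{K-1}\Big\rfloor\Big\}.\tag{1}$$

These guarantees are proved against a deterministic linear program (DLP). The DLP bounds the optimal revenue if the whole selling process ends at the first stock-out. Simchi-Levi et al. (2019) call this the *ungenerous* stopping criterion. An airline, however, does not stop selling tickets when one flight fills. Under the *generous* criterion, demand for unavailable products is lost and the other products continue to sell.

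Simchi-Levi et al. (2019) discuss both criteria and remark that the ungenerous one has the larger regret, since it stops earlier on every sample path. This is correct when both revenues are compared with the same benchmark. But regret is measured against a clairvoyant seller, who also gains from the generous criterion. We therefore ask: *what is the optimal regret, and what is a price change worth, when both sellers may continue after a stock-out?*

### 1.1. Contributions

To our knowledge, this question has not been studied. Our results are as follows.

First, we associate with the consumption matrix a *cascade number* $\kappa$, which measures how much successive stock-outs can amplify a change in demand. We give a policy with at most $K+d$ switches and regret $O\big(nd\kappa\,[(K\log K)^{1/3}T^{2/3}+d]\big)$ (Theorem 1).

Second, we show that no number of switches improves the rate $T^{2/3}$ (Theorem 2). This holds on every network on which the two criteria can differ, and for almost every menu with $K\ge3$. The factor $K^{1/3}$ is also necessary.

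Third, we show that the linear dependence on $\kappa$ is necessary, up to polynomial factors in $d$ (Theorem 3). This holds for every zero–one network with $\kappa\ge2$, after adding two products that leave $\kappa$ unchanged. In particular, on some networks with three resources per product, regret remains nearly linear until $T$ is exponential in $d$.

Fourth, we show that $K+d-1$ switches can force linear regret (Theorem 4). The following table compares the worst-case regret exponents.

| Switching budget | $\nu=0$ | $\nu=1$ | $\nu=2$ | $\nu=3$ | unlimited |
|---|---|---|---|---|---|
| Ungenerous (Simchi-Levi et al. 2019) | $1$ | $2/3$ | $4/7$ | $8/15$ | $1/2$ |
| Generous (this paper) | $1$ | $2/3$ | $2/3$ | $2/3$ | $2/3$ |

### 1.2. Challenges and Approaches

**1.2.1. Algorithmic techniques.** Our policy has the explore-then-exploit form of Besbes and Zeevi (2012), and it saves switches by using a sparse linear programming solution, as in Simchi-Levi et al. (2019). The new difficulty lies in the benchmark. Revenue now depends on the order in which prices are posted, and a small estimation error can change the order of the stock-outs.

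Our main tool is a stability bound that holds across such changes (Lemma 1). We write the effect of an arbitrary perturbation as a convex combination of products of oblique projections. For two resources per product, this extends the familiar alternating-path comparison of two runs of greedy matching (see Birnbaum and Mathieu 2008). The lemma is similar in spirit to Lipschitz bounds for Skorokhod maps (Dupuis and Ishii 1991), and $\kappa$ is a triangular relative of the circuit imbalance measure (Ekbatani et al. 2022).

**1.2.2. Lower bound techniques.** The exponent $2/3$ is known to arise when information is available only from costly actions, as in partial monitoring (Cesa-Bianchi et al. 2006, Bartók et al. 2014). It also arises under price protection guarantees (Feng et al. 2022). Our testing arguments are the standard ones. What is new is that stock-outs alone create this structure. A price vector can be optimal after a stock-out and harmful before it, while its demand determines the right decision before it. Theorem 3 feeds a learning problem with costly information into a cascade. Theorem 4 is a one-round version of the cover-time argument of Simchi-Levi and Xu (2023) and Simchi-Levi et al. (2019).

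**Roadmap.** Section 2 gives the model. Section 3 treats known demand. Section 4 presents the main results, and Section 5 concludes. Complete proofs are in the Appendix.

## 2. Problem Formulation

**BNRM setup.** There are $d\ge1$ resources, and resource $i\in[d]$ has inventory $B_i>0$. A unit of product $j\in[n]$ consumes $a_{ij}\ge0$ units of resource $i$. We say that $j$ *uses* $i$ if $a_{ij}>0$, and we write $A_i$ for row $i$ of $A=(a_{ij})$. The menu consists of price vectors $p_1,\dots,p_K\in[0,1]^n$, also called arms. Posting $p_k$ generates an independent demand vector with distribution $Q_k$ on $[0,1]^n$ and mean $q_k=(q_{jk})_j$. A *problem* is a tuple $(T,B,A,p_1,\dots,p_K)$. An *instance* also specifies $Q=(Q_k)_k$.

**The generous criterion.** A product is *open* while every resource that it uses has positive inventory. Demand for open products is served, and other demand is lost. The choice of price vector is the firm's only control. A stock-out does not change the demand for other products, which Ma et al. (2021) call static substitution.

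To settle rationing within a period, we identify period $t$ with the interval $(t-1,t]$ and let its demand arrive at a constant rate. By Lemma 1 below, any other order of service changes revenue by an amount that is bounded independently of $T$.

**Performance metrics.** Let $\Phi[s]$ be the set of possibly randomized learning policies that change arms at most $s$ times, where $s=\infty$ is allowed. Policies observe past demand, including lost demand. Let $\mathrm{Rev}_Q(\phi)$ be the expected revenue of $\phi$. Let $\mathrm{OPT}_Q$ be the optimal expected revenue of a seller who knows $Q$ and may switch freely. Define

$$R^\phi(T)=\sup_Q\{\mathrm{OPT}_Q-\mathrm{Rev}_Q(\phi)\},\qquad R^*(T,s)=\inf_{\phi\in\Phi[s]}R^\phi(T).$$

**Regime for regret analysis.** In asymptotic statements, $A$ and the menu are fixed, and $B=bT$ for a fixed positive vector $b$. Theorems 1 and 3 are non-asymptotic.

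## 3. Warm-up: Network Revenue Management Under the Generous Criterion

The DLP is no longer an upper bound on revenue. Take one arm and two products, each with unit price and unit demand. Give the first product its own stock of $T/2$ and the second ample stock. The DLP has value $T$, whereas the seller earns $3T/2$. This section develops a replacement.

### 3.1. Cascades

Extra sales of one product exhaust a resource sooner. This reduces the sales of a second product, which frees another resource for a third product, and so on.

**Definition 1.** A *cascade* consists of distinct products $j_0,\dots,j_m$ and distinct resources $i_1,\dots,i_m$ such that, for each $l\ge1$, product $j_l$ uses $i_l$ and none of $i_1,\dots,i_{l-1}$. Its *source* is $j_0$. Its *responses* are

$$v_0=1,\qquad v_l=-\frac1{a_{i_lj_l}}\sum_{r<l}a_{i_lj_r}v_r\quad(1\le l\le m),\tag{2}$$

and its *gain* is $\max_l|v_l|$. The *cascade number* $\kappa=\kappa(A)\ge1$ is the largest gain of a cascade. We put $L=n(1+d\kappa)$.

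**Proposition 1.** *The following hold for zero–one consumption matrices.*

1. *If $A$ is totally unimodular, then $\kappa=1$.*
2. *If each product uses at most two resources, then $\kappa\le2$.*
3. *For every $m\ge1$, some network with $2m$ resources, $2m+1$ products and at most three resources per product has a cascade of gain $2^{m-1}$ whose source uses two resources.*

The first case includes hotel stays over consecutive nights. The second includes single-hub airline networks.

A *path* is a pair of continuous functions $D,W:[0,T]\to\mathbb R^n$ that start at zero and satisfy

$$0\le W_j(t)-W_j(t')\le D_j(t)-D_j(t')\qquad\text{for } t'\le t.$$

Here $D_j$ is the cumulative demand for product $j$, and $W_j$ is its value at the posted prices. The sales process $S$ solves $dS_j=\mathbf 1\{j\text{ is open}\}\,dD_j$. It is uniquely determined by moving from one stock-out to the next. Let $\tau_i$ be the time at which resource $i$ runs out, with $\tau_i=\infty$ if it never does. Product $j$ closes at time $c_j=\min(\{T\}\cup\{\tau_i:a_{ij}>0\})$. Its total sales are $D_j(c_j)$, and the revenue of the path is $V=\sum_jW_j(c_j)$.

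**Lemma 1.** *The revenues of any two paths satisfy*

$$|V-V'|\le\sum_j\max_t|W_j(t)-W_j'(t)|+d\kappa\sum_j\max_t|D_j(t)-D_j'(t)|.$$

### 3.2. The Fluid Benchmark

A *schedule* is a piecewise-constant function $z:(0,T]\to[K]$. Its *fluid path* is given by $D_j(t)=\int_0^tq_{j,z(u)}\,du$ and $W_j(t)=\int_0^tp_{j,z(u)}q_{j,z(u)}\,du$. Let $F_q(z)$ be the revenue of this path, and let $J(q)=\sup_zF_q(z)$.

**Lemma 2.**

*(a) If $z$ is the random schedule produced by a policy $\phi$, then $|\mathrm{Rev}_Q(\phi)-\mathbb EF_q(z)|\le L\sqrt T$.*

*(b) For every $z$, we have $|F_q(z)-F_{q'}(z)|\le(1+d\kappa)T\sum_j\max_k|q_{jk}-q'_{jk}|$.*

*(c) Suppose that $z'$ differs from $z$ on a set of length at most $h$, or that $z'$ is an arbitrary initial piece of length $h$ followed by $z$ and cut off at $T$. Then $|F_q(z)-F_q(z')|\le Lh$.*

To compute $J(q)$, we enumerate the possible orders of stock-outs. Given a list $(i_1,\dots,i_m)$ of distinct resources, with $0\le m\le d$, let $O_l$ be the set of products that use none of $i_1,\dots,i_l$. Let $x_{lk}$ be the time spent on arm $k$ after exactly $l$ stock-outs. Consider

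$$
\begin{aligned}
\max_{x\ge0}\quad&\sum_{l=0}^m\sum_kx_{lk}\sum_{j\in O_l}p_{jk}q_{jk}\\
\text{s.t.}\quad&\sum_{l=0}^m\sum_kx_{lk}\sum_{j\in O_l}a_{ij}q_{jk}\le B_i\quad\forall i,\ \text{with equality for }i\in\{i_1,\dots,i_m\},\\
&\sum_{l=0}^m\sum_kx_{lk}=T.
\end{aligned}\tag{3}
$$

**Proposition 2.** *$J(q)$ is the largest value of (3) over all lists, and it is attained by a schedule with at most $d$ switches. Moreover,*

$$J(q)-L(\sqrt T+d)\le\mathrm{OPT}_Q\le J(q)+L\sqrt T,$$

*and a policy with at most $d$ switches earns at least the left-hand side.*

Thus, for $s\ge d$, restricting the clairvoyant to $s$ switches would change the regret by only $O(\sqrt T)$. There are at most $e\cdot d!$ lists, so $J(q)$ is computable in polynomial time for fixed $d$. For variable $d$, this is unlikely to be possible.

**Proposition 3.** *Computing $J(q)$ is NP-hard, even when $A$ is the identity matrix.*

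## 4. Blind Network Revenue Management Under the Generous Criterion

### 4.1. Upper Bounds

**Algorithm 1 (Explore, then schedule).** Let $N=\lceil(T/K)^{2/3}(\log 2K)^{1/3}\rceil$.

1. Play each arm for $N$ consecutive periods, and let $\hat q$ be the empirical mean demands.
2. Use (3) to find a schedule $\hat z$ that maximizes $F_{\hat q}$ and has at most $d$ switches.
3. Round the switching times of $\hat z$ down to integers. Follow the resulting schedule from its beginning until the horizon ends.

If $B=bT$ and $T$ is large, no stock-out can occur in Step 1. The algorithm then needs to observe only sales.

**Theorem 1.** *For every problem with $K\ge2$, Algorithm 1 makes at most $K+d$ switches and satisfies*

$$R^\phi(T)\le n(1+d\kappa)\Big(6\,(K\log 2K)^{1/3}\,T^{2/3}+d\Big).$$

### 4.2. Lower Bounds

**4.2.1. Dependence on the horizon.** We first identify the networks on which the stopping criterion matters.

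**Definition 2.** The pair $(A,b)$ *admits a partial stock-out* if there is $y\in[0,1)^n$ such that $Ay\le b$, the set $E=\{i:A_iy=b_i\}$ is nonempty, and some product $j^*$ uses no resource in $E$.

Fix such $y$ and $j^*$. Setting $y_j=0$ for every product that uses no resource in $E$ does not change $E$, so we assume that this has been done. Let $\rho=\|y\|_\infty\in(0,1)$. We call $y/\rho$ the *bundle*, and $\pi_k=p_k^\top y/\rho$ its price under arm $k$. Choose $\theta\in(0,1]$ with $A_iy+\theta a_{ij^*}<b_i$ for all $i\notin E$, and put $\bar r=\theta\min_kp_{j^*k}$.

**Theorem 2.** *Suppose that $(A,b)$ admits a partial stock-out and that $\bar r>0$. Suppose also that, after relabeling the arms, there are a nonempty set $C$ of arms and a number $\Delta>0$ with*

$$\pi_1>\pi_2\ge\pi_k+\Delta\qquad\text{for all }k\in C.$$

*Then, even for Bernoulli demands,*

$$\liminf_{T\to\infty}\frac{R^*(T,\infty)}{T^{2/3}}\ge\frac{1-\rho}{96}\big(\Delta\,\bar r^2\,|C|\big)^{1/3}.$$

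The hypotheses on the menu hold whenever prices are positive and the bundle has at least three distinct prices. Menus with $|C|=K-2$ and fixed $\Delta$ and $\bar r$ show that the factor $K^{1/3}$ in Theorem 1 is necessary.

*Proof idea.* The seller can sell the bundle slowly with arm 1 or quickly with arm 2. Selling quickly leaves more time afterwards in which to use the arm that is best for $j^*$. The value of this time depends on the demand under the cheap arms in $C$. Trying a cheap arm early sells the scarce bundle at a discount. Trying it after the stock-out is nearly free, but the decision has then been made. Appendix C gives the proof.

**4.2.2. Dependence on the network.** Given a product $j_0$, form $A^+$ from $A$ by adding two copies of $j_0$. Each copy also consumes one unit of a new resource that no other product uses.

**Theorem 3.** *There are absolute constants $c,T_0>0$ with the following property. Let $A$ be any zero–one matrix with $d$ rows, and let $j_0$ be the source of a cascade of gain $g\ge2$. Then $\kappa(A^+)=\kappa(A)$. For every $T\ge\max\{T_0,d^2\}$, there is a problem with matrix $A^+$, two arms and all inventories at least $T/4$, for which*

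$$R^*(T,\infty)\ge c\,\min\Big\{\frac{g\,T^{2/3}}{d},\ \frac T{d^2}\Big\}.$$

Take $g=\kappa$, and compare with Theorem 1 and the trivial bound $(n+2)T$. The worst-case regret on $A^+$ with two arms is then $\min\{\kappa T^{2/3},T\}$, up to factors polynomial in $n$ and $d$.

*Proof idea.* Each arm sells extra units of its own copy until that copy runs out. Using both arms therefore sells more copies than committing to one. One arm, unknown to the seller, also sells slightly more of $j_0$. The seller cannot avoid both kinds of excess, and the cascade converts the excess into lost sales of the valuable product. Appendix D gives the proof.

**4.2.3. Dependence on the switching budget.**

**Theorem 4.** *Let product $i\in[d]$ consume one unit of resource $i$ and nothing else, and let one further product use no resource. Take any menu of $K\ge d+2$ arms with prices in $[\underline p,1]$, and let $\sum_ib_i<\underline p/2$. Then $R^*(T,s)=\Theta(T)$ for every $s\le K+d-1$.*

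### 4.3. Implications

**A dichotomy for networks.** Theorems 1 and 2 determine which networks retain the classical rate.

**Corollary 1.** *Fix $(A,b)$ and $K\ge3$.*

1. *If $(A,b)$ admits no partial stock-out, then $R^*(T,\infty)=\widetilde O(\sqrt T)$ for every menu.*
2. *Otherwise, for Lebesgue-almost every menu, $R^*(T,s)=\Theta(T^{2/3})$ for every $s$ with $K+d\le s\le\infty$.*

The test network used in the simulations of Simchi-Levi et al. (2019) falls in the second case. Its columns are $(1,3,0)$ and $(1,1,5)$. For its two inventory levels $b=(0.3,0.5,0.7)$ and $b=(1.5,1.2,3)$, take $y=(0,0.14)$ and $y=(0,0.6)$, respectively. Its five price vectors, once rescaled, satisfy the hypotheses of Theorem 2.

**Two resources per product versus three.** Under the ungenerous criterion, regret bounds are polynomial in the size of a zero–one network. By Proposition 1 and Theorem 1, this remains true under the generous criterion when products use at most two resources. Now apply Theorem 3 to part 3 of Proposition 1. The resulting network has $2m+2$ resources and at most three per product. Its regret is $\Omega(T/m^2)$ whenever $\max\{T_0,4m^2\}\le T\le8^{m-1}$.

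**Managerial implications.** Beyond $K+d$, additional price changes do not improve the worst-case rate. The right to suspend individual products does. With that right, each pair of a price vector and a set of offered products is an arm of an ordinary bandits with knapsacks problem. Its DLP is a relaxation of (3), so $\widetilde O(\sqrt T)$ regret is attainable again. This is why the effect does not appear in models with product-by-product shut-off prices (Gallego and van Ryzin 1997).

## 5. Concluding Remarks

The stopping criterion is usually treated as a technical convenience. With a finite price menu, it changes the optimal regret rate, the value of additional switches, and the dependence on the network.

Our results have two limitations. First, the polynomial factors in $n$ and $d$ do not match, and the dependence on $K$ and the dependence on $\kappa$ are shown to be tight on different problems. Second, we do not classify every menu. Corollary 1 leaves out two-arm menus and a null set of larger ones, and on particular problems fewer than $K+d$ switches may suffice.

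# Appendix

Throughout, $N_k(t)$ is the time spent on arm $k$ up to time $t$, and $e_j$ is the $j$th unit vector.

## A. Proofs for Section 3

**Proof of Proposition 1.** *Part 1.* The matrix $M=(a_{i_lj_r})_{l,r\ge1}$ is triangular with unit diagonal. By (2), the vector $(v_1,\dots,v_m)$ solves $Mv=-(a_{i_lj_0})_l$. By Cramer's rule, each $v_l$ is a minor of $A$ up to sign.

*Part 2.* Let $w^l=A\sum_{r\le l}v_re_{j_r}$, so that $v_l=-w^{l-1}_{i_l}$. Passing from $w^{l-1}$ to $w^l$ sets coordinate $i_l$ to zero and changes at most one other coordinate, by $|v_l|$. Hence $\|w^l\|_1$ is nonincreasing, and $|v_l|\le\|w^0\|_1\le2$.

*Part 3.* Arrange the resources in $m$ levels of two. The source uses both resources of level 1. Each resource has an associated product, which uses that resource and both resources of the next level, if there is one. Listing the resources level by level, with their associated products, gives a cascade. By (2), both responses at level $l$ equal $(-1)^l2^{l-1}$. ∎

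**Proof of Lemma 1.** Write $S$ and $S'$ for the two vectors of total sales.

*Step 1: grouping the products.* Let $\sigma_i=\min\{\tau_i,\tau_i'\}$. Renumber the resources so that the finite values are $\sigma_1\le\dots\le\sigma_m$. For $l\le m$, let $G_l$ be the set of products that use resource $l$ and none of $1,\dots,l-1$. Put $\bar c_j=\min\{c_j,c_j'\}$. Then $\bar c_j=\sigma_l$ for $j\in G_l$, and $c_j=c_j'=T$ if $j$ lies in no group. Define

$$\xi_j=D_j'(\bar c_j)-D_j(\bar c_j),\qquad \psi_j=\big[D_j'(c_j')-D_j'(\bar c_j)\big]-\big[D_j(c_j)-D_j(\bar c_j)\big].$$

Then $S'-S=\xi+\psi$, and $\psi$ vanishes outside the groups. At most one of the two brackets is nonzero, and increments of $W_j$ and $W_j'$ are bounded by those of $D_j$ and $D_j'$. Therefore

$$|V-V'|\le\sum_j|W_j(\bar c_j)-W_j'(\bar c_j)|+\|\psi\|_1.$$

It remains to show that $\|\psi\|_1\le d\kappa\|\xi\|_1$.

*Step 2: the effect of one stock-out.* Let $u^0=\xi$ and $u^l=u^{l-1}+\sum_{j\in G_l}\psi_je_j$, so that $u^m=S'-S$. Products in later groups do not use resource $l$, so $A_lu^l=A_l(S'-S)$.

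Suppose that $\sigma_l=\tau_l$. Then $c_j=\bar c_j$, and hence $\psi_j\ge0$, for all $j\in G_l$. Also $A_lS=B_l\ge A_lS'$, so $A_lu^l\le0$. This gives

$$0\le\sum_{j\in G_l}a_{lj}\psi_j\le-A_lu^{l-1}.$$

If instead $\sigma_l=\tau_l'$, the same statements hold with all signs reversed. In both cases there are numbers $\lambda_j\ge0$ with $\sum_{j\in G_l}\lambda_j\le1$ and $a_{lj}\psi_j=-\lambda_jA_lu^{l-1}$. In terms of the projections $\Pi_{lj}=I-e_jA_l/a_{lj}$, this says that

$$u^l=\Big[\Big(1-\sum_{j\in G_l}\lambda_j\Big)I+\sum_{j\in G_l}\lambda_j\Pi_{lj}\Big]u^{l-1}.$$

*Step 3: composing the steps.* Multiplying out shows that $\psi=u^m-\xi$ is a convex combination of vectors $(\Pi-I)\xi$. Here $\Pi=\Pi_{l_rj_r}\cdots\Pi_{l_1j_1}$, where $r\ge0$, $l_1<\dots<l_r$, and $j_h\in G_{l_h}$ for each $h$.

Consider column $j_0$ of $\Pi$. If $j_0=j_h$ for some $h\ge1$, then the first $h-1$ projections fix $e_{j_0}$ and the next one sends it to zero. Thus $(\Pi-I)e_{j_0}=-e_{j_0}$. Otherwise, $j_0,\dots,j_r$ and $l_1,\dots,l_r$ form a cascade. Induction using (2) then gives $(\Pi-I)e_{j_0}=\sum_{h=1}^rv_he_{j_h}$. In both cases the column of $\Pi-I$ has $\ell_1$ norm at most $d\kappa$. Hence $\|\psi\|_1\le d\kappa\|\xi\|_1$. ∎

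**Proof of Lemma 2.** Each part is an application of Lemma 1.

(a) Compare the realized path with the fluid path of $z$. Each of the $2n$ coordinate differences is a martingale at integer times and is linear in between. Its increments have conditional variance at most $1/4$. By Doob's $L^2$ inequality, its maximum absolute value has expectation at most $\sqrt T$.

(b) The coordinates for product $j$ differ by at most $T\max_k|q_{jk}-q'_{jk}|$.

(c) All rates lie in $[0,1]$, so in the first case every coordinate differs by at most $h$. In the second case, both $D_j(t)$ and $D_j'(t)$ equal $D_j((t-h)^+)$ plus a number in $[0,h]$. The same holds for $W_j$. ∎

**Proof of Proposition 2.** Given a schedule, list the resources that its fluid path exhausts, in order, breaking ties arbitrarily. The times spent on each arm between consecutive stock-outs form a feasible solution of (3) with value $F_q(z)$.

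Conversely, let $x$ be feasible for some list. Run phases $l=0,\dots,m$ in order, and play each arm $k$ for time $x_{lk}$ in phase $l$. Let $\tilde S$ be the process that serves exactly the demand for products in $O_l$ during phase $l$. We check that $\tilde S$ is the sales process.

Resource $i_l$ is not consumed from phase $l$ onwards. By its equality constraint, it is exhausted when that phase begins. Hence every product outside $O_l$ is closed during phase $l$. If a product in $O_l$ is closed, then $\tilde S$ sells no more of it, since otherwise $x$ would violate an inventory constraint. Thus $d\tilde S_j=\mathbf 1\{j\text{ is open}\}\,dD_j$, and the schedule earns the objective value of $x$.

Program (3) is bounded and has $d+1$ constraints besides nonnegativity. It therefore has an optimal solution with at most $d+1$ nonzero variables whenever it is feasible. The corresponding schedule has at most $d$ switches.

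The upper bound on $\mathrm{OPT}_Q$ follows from Lemma 2(a). For the lower bound, round the $d$ switching times down. This changes the schedule on a set of length at most $d$, and parts (a) and (c) of Lemma 2 apply. ∎

**Proof of Proposition 3.** Take a graph on $[n]$ with independence number $\alpha$. Let $K=d=n$, $A=I$, $B_j=1$ and $T=2n^2$. Under arm $k$, product $k$ has price 1 and mean demand $1/(2n)$. All other products have price 0. They have mean demand 1 if they are adjacent to $k$, and 0 otherwise.

Playing each vertex of a maximum independent set for time $2n$ earns at least $\alpha$. Conversely, call a product *heavy* if it earns more than $1/(2n)$. A heavy product $k$ is still open when $N_k$ reaches 1, and all its neighbors are closed by then. Hence no two heavy products are adjacent. Each product earns at most 1, so $\alpha\le J(q)\le\alpha+1/2$. ∎

## B. Proof of Theorem 1

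Step 1 uses $K-1$ switches, starting the schedule uses at most one, and the schedule uses at most $d$.

Put $U=(K\log2K)^{1/3}T^{2/3}\ge\sqrt T$. If $T<K$, the regret is at most $nT\le nU$. So assume that $T\ge K$, which gives $KN\le U+K\le2U$. If $KN\ge T$, the regret is at most $nT\le2nU$. So assume also that $KN<T$.

Let $z$ be the schedule that is played, and let $H=\sup_{z'}|F_q(z')-F_{\hat q}(z')|$. By Lemma 2(c), applied to the rounding and to the delay, and by the optimality of $\hat z$,

$$F_q(z)\ge F_q(\hat z)-L(KN+d)\ge J(q)-2H-L(KN+d).$$

Each error $\hat q_{jk}-q_{jk}$ is sub-Gaussian with variance proxy $1/(4N)$. Hence $\mathbb E\max_k|\hat q_{jk}-q_{jk}|\le\sqrt{\log(2K)/(2N)}$, and Lemma 2(b) gives $2\,\mathbb EH\le\sqrt2\,LU$. By Lemma 2(a) and Proposition 2,

$$\mathrm{OPT}_Q-\mathrm{Rev}_Q(\phi)\le L\big(2\sqrt T+\sqrt2\,U+2U+d\big)\le L(6U+d).\qquad∎$$

## C. Proof of Theorem 2 and Corollary 1

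We use two standard facts. Let $\tau$ be a bounded stopping time, and let $\mathcal E$ be an event determined by the first $\tau$ periods. Then, for any policy,

$$2\big(\mathbb P_Q(\mathcal E)-\mathbb P_{Q'}(\mathcal E)\big)^2\le\sum_k\mathbb E_Q[N_k(\tau)]\,\mathrm{KL}(Q_k\|Q_k').\tag{4}$$

This is Lemma 1 of Kaufmann et al. (2016) combined with Pinsker's inequality. The second fact is

$$\mathrm{KL}\big(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(x')\big)\le\frac{(x-x')^2}{x'(1-x')}.\tag{5}$$

**Proof of Theorem 2.** *Step 1: the instances.* Let $r=\bar r/2$. Fix $\alpha>0$ with $\alpha\le\min\{\rho,1/2\}$ and $\alpha(\pi_1-\pi_2)\le r$. Put

$$\varepsilon=\tfrac13\big(\Delta\bar r^2|C|/T\big)^{1/3},\qquad\zeta=\tfrac12(1-\alpha)\varepsilon\in[\varepsilon/4,\varepsilon/2].$$

Take $T$ large enough that $\varepsilon\le\min\{\Delta,\ \bar r/6,\ \alpha(\pi_1-\pi_2)\}$.

Under arm $k$, demands are independent Bernoulli variables with mean vector $\alpha_k\,y/\rho+(r_k/p_{j^*k})\,e_{j^*}$. In the *base instance*,

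$$(\alpha_k,r_k)=\begin{cases}\big(\alpha,\ r-\alpha(\pi_1-\pi_2)+\zeta\big),&k=1,\\(1,\ r),&k\in C\cup\{2\},\\(0,\ 0),&\text{otherwise.}\end{cases}$$

Note that $0\le r_1\le r$. For $k\in C$, *instance $k$* differs only in that $r_k=r+\varepsilon$. In all these instances, the mean demand for $j^*$ is at most $2\theta/3$.

*Step 2: fluid revenue.* On a fluid path, no resource outside $E$ runs out, by the choice of $\theta$. All resources in $E$ run out when $\sum_k\alpha_kN_k(t)$ reaches $\rho T$. At that time every product in the bundle closes, while $j^*$ stays open.

Let $x_k$ be the time spent on arm $k$ while the bundle is open on the fluid path. It is the same function of the schedule in all the instances, and $\sum_k\alpha_kx_k\le\rho T$. Define

$$r^*=\max_kr_k,\qquad\lambda=\pi_2-(r^*-r)\ge0,\qquad\mu_k=\alpha_k(\pi_k-\lambda)+r_k-r^*.$$

Arm $k$ earns $\alpha_k\pi_k+r_k=\mu_k+\lambda\alpha_k+r^*$ per unit of time before the stock-out, and at most $r^*$ after it. Therefore

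$$F_q(z)\le r^*T+\lambda\rho T+\sum_k\mu_kx_k.\tag{6}$$

Equality holds if the bundle sells out and an arm with $r_k=r^*$ is used afterwards.

Write $G=J(q)-F_q(z)\ge0$, and put $x^\circ=(1-\rho)T$.

In the base instance, $\mu_1=\zeta$, $\mu_2=0$, $\mu_k\le-\Delta$ for $k\in C$, and all other $\mu_k$ are negative. Playing arm 1 for time $x^\circ$ and then arm 2 gives equality in (6), with $x_1=x^\circ$ because $\alpha x^\circ\le\rho T$. Hence

$$G\ge\zeta(x^\circ-x_1)+\Delta\sum_{k\in C}x_k.\tag{7}$$

In instance $k$, we have $\mu_1=\zeta-(1-\alpha)\varepsilon=-\zeta$ and $\mu_2=0$. The remaining coefficients are nonpositive because $\varepsilon\le\Delta$. Playing arm 2 until the stock-out and then arm $k$ gives equality in (6). Hence

$$G\ge\zeta x_1.\tag{8}$$

*Step 3: testing.* Fix a policy. We claim that $\mathbb EG\ge\zeta x^\circ/8$ in at least one instance. Use the subscript $0$ for the base instance. We may assume that $\mathbb E_0G\le\zeta T$. Then (7) gives $\sum_{k\in C}\mathbb E_0x_k\le2\zeta T/\Delta$, so some $k\in C$ has $\mathbb E_0x_k\le\varepsilon T/(\Delta|C|)$.

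Let $\tau$ be the period in which the fluid path sells out the bundle, or $T$ if it never does. This is a stopping time, and $N_k(\tau)\le x_k+1$. The event $\mathcal E=\{x_1\ge x^\circ/2\}$ is determined by the first $\tau$ periods.

The base instance and instance $k$ differ only in the demand for $j^*$ under arm $k$. In instance $k$, its mean lies in $[\bar r/(2p_{j^*k}),\,2/3]$. By (5), the divergence is at most $6\varepsilon^2/(p_{j^*k}\bar r)\le6\varepsilon^2/\bar r^2$. The right-hand side of (4) is therefore at most

$$\Big(\frac{\varepsilon T}{\Delta|C|}+1\Big)\frac{6\varepsilon^2}{\bar r^2}\le\frac29+\frac16<\frac12.$$

It follows that $\mathbb P_0(\mathcal E^c)+\mathbb P_k(\mathcal E)\ge1/2$. By (7) and (8), we have $G\ge\zeta x^\circ/2$ on $\mathcal E^c$ in the base instance and on $\mathcal E$ in instance $k$. Since $G\ge0$, the claim follows.

Finally, Lemma 2(a) and Proposition 2 give

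$$R^\phi(T)\ge\frac{\zeta x^\circ}8-L(2\sqrt T+d)\ge\frac{1-\rho}{96}\big(\Delta\bar r^2|C|\big)^{1/3}T^{2/3}-L(2\sqrt T+d).\qquad∎$$

*Remark.* Suppose that $K=3$ and $p_1>p_2>p_3$ in every coordinate. In the instances above, the demand for each product is then a nonincreasing function of its own price. The lower bound thus needs neither cross-price effects nor violations of the law of demand.

**Proof of Corollary 1.** *Part 1.* Suppose that the first stock-out occurs at a time $t<T$. Then $y=S(t)/T$ lies in $[0,1)^n$ and satisfies $Ay\le b$ with some equality. Since there is no partial stock-out, every product closes at time $t$. On each sample path, the two criteria therefore differ by at most the revenue of one period.

Theorem 3 of Simchi-Levi et al. (2019) gives the upper bound in (1) under the ungenerous criterion whenever $K>d+1$ and $\min_iB_i/T$ is bounded below. We can ensure $K>d+1$ by repeating arms. Taking $\nu\ge\log_2\log_2T$ gives regret $\widetilde O(\sqrt T)$.

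*Part 2.* Since $y\ne0$, almost every menu has positive prices and distinct bundle prices. Apply Theorems 1 and 2. ∎

## D. Proof of Theorem 3

*Step 1: the cascade number of $A^+$.* Every cascade of $A$ is a cascade of $A^+$. Conversely, take a cascade of $A^+$. If some $i_l$ is a new resource, then only $j_l$ uses it. So $v_l=0$, and deleting the pair $(i_l,j_l)$ leaves the other responses unchanged.

After these deletions, replace each copy by the original product. By Definition 1, two positions other than the source cannot now hold the same product. If the source coincides with position $l$, then $v_l=-1$ and all other responses after $v_0$ vanish. Otherwise we have a cascade of $A$. Hence $\kappa(A^+)=\kappa(A)$.

*Step 2: the instances.* The given cascade has a response of at most $-g/d$. Indeed, if $v_l=g$, then $-g$ is a sum of at most $d$ earlier responses. Truncate the cascade at such a response, and delete any initial pairs with zero response. We obtain a cascade with $a_{i_1j_0}=1$, $v_1=-1$, all $|v_l|\le g$, and $v_m=-\gamma$ for some $\gamma\ge g/d$. Put

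$$\sigma=\min\Big\{1,\frac{T^{1/3}}{4gd}\Big\},\quad\eta=\frac{T^{-1/3}}4,\quad h=\frac{\sigma T^{2/3}}8,\quad x^*=\frac{3T}4+h,\quad t_l=\frac T2+\frac{(l-1)T}{2d}.$$

Give resource $i_l$ the inventory

$$B_{i_l}=a_{i_lj_0}x^*+\sum_{r=1}^la_{i_lj_r}t_r.$$

Give each new resource $T/4+h$. Give every other resource $(n+3)T$, so that it never runs out. All inventories are at least $T/4$.

Under both arms, $j_m$ has price 1 and every other product has price 0. (To make the two price vectors distinct, change one price by $1/T$. This changes any revenue by at most 1, which is negligible below.)

There are two instances, according to which arm is *good* and which is *bad*. The demands are as follows.

- Each of $j_1,\dots,j_m$ has demand 1.
- Copy $k\in\{1,2\}$ has demand 1 under arm $k$ and $1/2$ under the other arm.
- Product $j_0$ has demand $\frac12+\sigma(\beta-\frac12)$. Here $\beta$ is Bernoulli, with mean $\frac12$ under the good arm and $\frac12+\eta$ under the bad arm.
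- All other products have demand 0.

*Step 3: the input to the cascade.* Let $X(t)$ be the combined sales of $j_0$ and its copies up to time $t$, if only the new resources could run out:

$$X(t)=D_{j_0}(t)+\sum_{k=1}^2\min\Big\{\frac{t+N_k(t)}2,\ \frac T4+h\Big\}.$$

Write $n_k=N_k(T/2)$. The larger of $n_1$ and $n_2$ is at least $T/4\ge2h$. Therefore

$$X(T/2)=x^*+Z+M,\qquad Z=\sigma\eta\,n_{\rm bad}+\min\{n_1/2,\ n_2/2,\ h\}\in[0,2h],$$

where $M$ is the accumulated noise in the demand for $j_0$. It is a sum of at most $T$ martingale differences, each confined to an interval of length $\sigma$. Hence $\mathbb E|M|\le\sigma\sqrt T/2$. By the Azuma–Hoeffding inequality, $\mathbb P(|M|>2h)\le2e^{-T^{1/3}/8}$.

*Step 4: the output of the cascade.* Suppose that $|M|\le2h$. The function $X(t)+t$ has slope in $[1,4]$, and at time $T/2$ it exceeds $B_{i_1}=x^*+T/2$ by $Z+M$. It therefore equals $B_{i_1}$ at a time $T/2-u$, where $u$ lies between $(Z+M)/4$ and $Z+M$. In particular,

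$$X(T/2-u)=x^*+u,\qquad \frac Z4-|M|\le u\le Z+|M|,\qquad g|u|\le4gh\le\frac T{8d}.$$

The times $y_l=t_l+v_lu$ consequently satisfy $0<y_1<\dots<y_m<T$.

We claim that resource $i_l$ runs out exactly at time $y_l$. Consider the process in which $j_0$ and its copies sell according to $X$ until $y_1$, and each $j_l$ sells until $y_l$. Its consumption of $i_l$ increases strictly until $y_l$. It is constant afterwards, since later products in the cascade do not use $i_l$. By (2), its final value is

$$a_{i_lj_0}(x^*+u)+\sum_{r=1}^la_{i_lj_r}(t_r+v_ru)=B_{i_l}.$$

The first resource of $j_l$ to run out is thus $i_l$. This process obeys the generous criterion, which proves the claim.

The revenue is therefore $y_m=t_m-\gamma u$ whenever $|M|\le2h$. It always lies in $[0,T]$, and $t_m-\gamma Z/4\ge0$. The policy that always plays the good arm has $Z=0$. Comparing it with an arbitrary policy $\phi$ gives

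$$\mathrm{OPT}_Q-\mathrm{Rev}_Q(\phi)\ge\frac\gamma4\,\mathbb EZ-\gamma\sigma\sqrt T-4Te^{-T^{1/3}/8}.\tag{9}$$

*Step 5: testing.* Let $N=\lceil T^{2/3}\rceil$. For large $T_0$, we have $N\le\min\{2T^{2/3},T/2\}$. By (5), the divergence between the two instances is at most $6\eta^2$ per period, and so at most $3/4$ over the first $N$ periods. By (4), the probability of the event $\{N_1(N)\ge N/2\}$ differs between them by less than $2/3$. Hence, in one of the instances, the bad arm is played in at least half of the first $N$ periods with probability at least $1/6$.

On that event, $Z\ge h/2$. Indeed, if $n_{\rm bad}\ge T/4$, then $Z\ge\sigma\eta T/4=h/2$. Otherwise $\min\{n_1,n_2\}=n_{\rm bad}\ge N/2\ge2h$, and so $Z\ge h$.

Thus $\mathbb EZ\ge h/12$, and (9) gives

$$R^\phi(T)\ge\gamma\sigma\Big(\frac{T^{2/3}}{384}-\sqrt T\Big)-4Te^{-T^{1/3}/8}.$$

Since $T\ge d^2$, we have $\gamma\sigma T^{2/3}\ge\min\{gT^{2/3}/d,\ T/(4d^2)\}\ge1/4$. For a sufficiently large absolute constant $T_0$, the right-hand side is therefore at least $\gamma\sigma T^{2/3}/800$. This proves the theorem. If distinct price vectors are required when $T$ is close to $d^2$, take the price perturbation in Step 2 to be $1/T^2$ instead. ∎

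## E. Proof of Theorem 4

The upper bound is trivial. For the lower bound, call the unconstrained product 0, and let $\beta=\underline p/2$.

*Step 1: the instances.* Assign the roles $0,1,\dots,d$ to distinct arms uniformly at random. The remaining $K-d-1\ge1$ arms are *idle* and generate no demand. The arm with role $i\ge1$ generates deterministic demand $\beta$ for product $i$ only. The arm with role 0 generates deterministic demand $\beta^2$ for product 0 only. The revenue rates $r_i$ of the roles satisfy $r_0\ge2\beta^3$, and $2r_0\le r_i\le\beta$ for $i\ge1$.

Let $T_i=b_iT/\beta$ for $i\ge1$, and let $T_0=T-\sum_{i\ge1}T_i$. Each of these is a positive multiple of $T$. Playing each role $i$ for time $T_i$ earns $V^*=\sum_{i\ge0}r_iT_i$. By Lemma 2(c), $\mathrm{OPT}_Q\ge V^*-Ld$.

Suppose that a policy spends time $n_i$ on role $i$ and time $n_{\rm idle}$ on idle arms. It earns $V=r_0n_0+\sum_{i\ge1}r_i\min\{n_i,T_i\}$. Since $T_0-n_0=n_{\rm idle}+\sum_{i\ge1}(n_i-T_i)$ and $r_i\ge2r_0$,

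$$V^*-V\ge r_0\Big(n_{\rm idle}+\sum_{i\ge1}|n_i-T_i|\Big)\ge2\beta^3\max_{0\le i\le d}|n_i-T_i|.\tag{10}$$

*Step 2: the last arm to be tried.* Fix $\phi\in\Phi[K+d-1]$, and put $t^\circ=\lfloor\min_iT_i/2\rfloor$. Let $\mathcal E$ be the event that every arm is tried during the first $t^\circ$ periods.

**Case 1: $\mathbb P(\mathcal E^c)\ge1/(2K)$.** Under some assignment, some arm $k$ is untried during these periods with probability at least $1/(2K^2)$. Change the demand under arm $k$ to one unit of product 0. This probability does not change. Arm $k$ now earns at least $2\beta$ per period, and every other arm earns at most $\beta$. The regret is at least $\beta t^\circ/(2K^2)$.

**Case 2: $\mathbb P(\mathcal E^c)<1/(2K)$.** List the arms in the order in which they are first tried, and append any untried arms in index order. Each entry of the list is determined by the policy's internal randomness and the roles of the earlier entries. The roles therefore appear in uniformly random order, and the last entry is idle with probability at least $1/K$.

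With probability at least $1/(2K)$, both $\mathcal E$ occurs and the last entry is idle. When that arm is first played, at least $K-1$ switches have been used, so at most $d$ remain. One of the $d+1$ roles is then never played again, and it has $n_i\le t^\circ\le T_i/2$. By (10), the regret under some assignment is at least $\beta^3t^\circ/K-Ld$.

In both cases the regret is $\Omega(T)$. ∎
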